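\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\vx}{\mathbf x}
\newcommand{\va}{\mathbf a}
\newcommand{\ve}{\mathbf e}
\newcommand{\vh}{\mathbf h}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vH}{\mathbf H}
\newcommand{\vS}{\mathbf S}
\newcommand{\vV}{\mathbf V}
\newcommand{\vb}{\boldsymbol\beta}
\newcommand{\vD}{\boldsymbol\Delta}
\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Renewable Lasso for Arbitrary Covariate Streams:\\ Offline Rates with Nearly Optimal Storage}
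\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sparse generalized linear models fitted in one pass over a data stream. \citet{gao} proved that a renewable lasso attains the offline rate for i.i.d.\ sub-Gaussian covariates, a bounded variance function and large batches. We construct a renewable lasso whose main guarantee needs none of these assumptions. It attains the offline rate at every time at which the pooled data satisfy the usual score and curvature conditions for the offline lasso. The covariates may be deterministic, dependent, heavy-tailed or chosen in response to earlier estimates, and no single batch needs to be informative. The method replaces Hessian summaries by a small random sample of covariates, corrected by online forecasts of the responses. For bounded covariates and coefficients of bounded $\ell_1$ norm, it stores $p\min\{p,\sqrt N\}$ numbers up to logarithmic factors, where $p$ is the dimension and $N$ the sample size. Every procedure with the same guarantee needs that many bits, again up to logarithmic factors. We also show that one change in the design can slow the existing renewable lasso to the rate $N^{-1/4}$.
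\end{abstract}

\section{Introduction}

\subsection{Background and literature review}

Renewable estimation \citep{luosong} updates a regression fit from the newest batch of data and a compact summary of all earlier batches. For least squares nothing is lost, because the loss depends on the data only through a Gram matrix and one vector. Other generalized linear models (GLMs) have no such reduction. The usual remedy replaces each past loss by a quadratic expansion around the estimate available at the time.

For sparse GLMs, the error bounds of \citet{luo23} grow exponentially with the number of batches. \citet{gao} removed this growth by keeping the linear term of the expansion. With $s$ nonzero coefficients and $N^{(b)}$ observations after $b$ batches, their Theorem~1 gives an $\ell_2$ error of order $\{s\log(p\vee N^{(b)})/N^{(b)}\}^{1/2}$. It assumes i.i.d.\ sub-Gaussian covariates and bounded second and third derivatives of the cumulant function. It also requires order $s\log p$ observations in every batch, and $N^{(b)}\gg s^2\log^2p$ for $b\ge2$.

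Several related results appeared in 2026. \citet{liu} combine the same surrogate with hard thresholding and obtain oracle rates for strong signals. \citet{ham} develop tests of linear hypotheses. Both assume restricted strong convexity of each batch loss. \citet{weng} treat quantile regression with independent sub-Gaussian batches, each with a well-conditioned covariance. The stochastic approximation method of \citet{anw} needs only $O(p)$ storage, and it is analysed for i.i.d.\ data.

\subsection{Motivation and contributions}

All these analyses use early data to locate the whole parameter vector. The offline lasso needs nothing of the kind, since its theory concerns only the pooled design \citep{nrwy}. The difference matters when a feature is rare at first and common later, or when different batches explore different directions. \citet{gao} list heavier tails, dependence, heterogeneity and smaller storage as open problems. We make three contributions.

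(1) We give a renewable estimator that inherits the offline guarantee for arbitrary covariate sequences (Theorem~\ref{thm:main}). Theorem~\ref{thm:explicit} makes its storage explicit and verifies the offline conditions for two broad classes of designs, one of which permits Poisson regression. The error bounds of \citet[Theorem~1]{gao} follow as a special case.

(2) We show that a different estimator is needed. On a bounded design that is well conditioned after pooling, the estimator of \citet{gao} has error at least of order $(\log N/N)^{1/4}$ (Proposition~\ref{prop:fail}).

(3) We prove a lower bound on storage that matches our upper bound up to logarithmic factors and word length, for procedures that adapt to the sparsity (Theorem~\ref{thm:lower}).

The construction combines known devices. Subtracting a prediction before sampling is the difference estimator of survey sampling \citep{csw}. It also underlies likelihood subsampling \citep{quiroz} and prediction-powered inference \citep{ppi}. Taking curvature from a subsample and a linear term from all the data follows \citet{jly}. We retain rows as in priority sampling \citep{dlt} and truncate in the manner of \citet{catoni}. The new point is that online forecasts are accurate in total even while the parameter is not identifiable, and that this is enough for the sampling error to fall below the statistical error. By contrast, sparsifiers for GLM losses \citep{jlls} use a number of rows proportional to the inverse square of the accuracy. At accuracy $N^{-1/2}$ this gives no compression.

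\subsection{Notations and organization}

We write $\|\cdot\|_r$ for the $\ell_r$ norm, $\|\cdot\|_0$ for the number of nonzero entries, $\ve_j$ for the $j$-th coordinate vector, and $\|\vu\|_{\vV}^2=\vu\T\vV\vu$. Truncation at level $c$ is $[t]_c=\max\{-c,\min\{t,c\}\}$. The letters $C$ and $c$ denote positive constants that may change between occurrences. Throughout, $\delta\in(0,1)$ is fixed and
\[
\omega_N=\log(4pN/\delta).
\]
Section~\ref{sec:method} presents the estimator and the main theorem. Section~\ref{sec:forecast} supplies the forecasts, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:end} concludes. The proofs are in the appendix.

\section{Forecast-assisted renewable estimation}\label{sec:method}

The response $y_i$ has density $\exp\{y\theta_i-g(\theta_i)\}$ with respect to a fixed measure, where $\theta_i=\vx_i\T\vb_0$. The cumulant function $g$ is finite on $\mathbb R$ and $g''>0$. Put $\mu_i=g'(\theta_i)$ and $\varepsilon_i=y_i-\mu_i$. Let $s\ge1$ be an integer with $\|\vb_0\|_0\le s\le p$. The pooled loss after $N$ observations is
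\[
\bar\cL_N(\vb)=\frac1N\sum_{i\le N}\{g(\vx_i\T\vb)-y_i\vx_i\T\vb\}.
\]
Our estimator is defined for every $N$. After batch $b$ one reports its value at $N=N^{(b)}$, so batch sizes play no role. A finite stream is regarded as continued by zero covariates.

Let $\hat y_i$ be a forecast of $y_i$, made after seeing $\vx_i$, and let $d_i=\hat y_i-\mu_i$ be its error. Then
\[
N\nabla\bar\cL_N(\vb)=\sum_{i\le N}\{g'(\vx_i\T\vb)-\hat y_i\}\vx_i+\vv_N,\qquad \vv_N=\sum_{i\le N}(\hat y_i-y_i)\vx_i .
\]
The vector $\vv_N$ can be stored exactly. At $\vb_0$ the terms of the first sum are $-d_i\vx_i$, so a small sample estimates that sum well when the forecasts are good.

Choose deterministic positive sequences $\lambda_N$ and $m_N$, with $N/m_N$ nondecreasing. Give observation $i$ a uniform random number $U_i\in(0,1)$ and set
\[
z_i=\|\vx_i\|_\infty,\qquad \pi_{i,N}=\min\{1,m_Nz_i^2/N\},\qquad \cR_N=\{i\le N:U_i\le\pi_{i,N}\}.
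\]
Since $\pi_{i,N}$ is nonincreasing in $N$, a discarded row is never needed again. To limit the influence of heavily weighted rows, define
\[
c_{i,N}=\begin{cases}m_N\lambda_Nz_i/(24\omega_N),&\pi_{i,N}<1,\\ \infty,&\pi_{i,N}=1,\end{cases}
\qquad f_{i,N}(\theta)=\int_0^\theta[g'(u)-\hat y_i]_{c_{i,N}}\,du .
\]
Each $f_{i,N}$ is convex. The surrogate loss and the estimator are
\begin{equation}\label{eq:est}
\tilde\cL_N(\vb)=\frac1N\Big\{\sum_{i\in\cR_N}\frac{f_{i,N}(\vx_i\T\vb)}{\pi_{i,N}}+\vv_N\T\vb\Big\},\qquad
\tilde\vb_N\in\argmin_{\vb\in\mathbb R^p}\{\tilde\cL_N(\vb)+\lambda_N\|\vb\|_1\}.
\end{equation}
If no minimizer exists, we set $\tilde\vb_N=\mathbf0$.

\begin{algorithm}[htbp]
\caption{Forecast-assisted online estimation}
Start with $\vv=\mathbf0$ and an empty list. For $N=1,2,\ldots$:
\begin{enumerate}
\item Read $\vx_N$, compute $\hat y_N$, read $y_N$, and update the forecaster.
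\item Add $(\hat y_N-y_N)\vx_N$ to $\vv$. Draw $U_N$ and append $(\vx_N,\hat y_N,U_N)$ to the list.
\item Delete every entry with $U_i>\pi_{i,N}$.
\item If an estimate is requested, solve the convex program \eqref{eq:est}.
\end{enumerate}
\end{algorithm}

Let $\cF_{i-1}$ contain everything that precedes observation $i$, including the random numbers and outputs of the algorithm. Let $\cG_i=\sigma(\cF_{i-1},\vx_i)$.

\begin{assumption}\label{ass:model}
Given $\cG_i$, the response $y_i$ follows the GLM with parameter $\theta_i$. The forecast $\hat y_i$ is $\cG_i$-measurable, and $U_i$ is independent of $(\cG_i,y_i)$.
\end{assumption}

This places no restriction on the covariates. To describe curvature, fix $L>0$ and let
\[
D_i(t)=\int_0^t(t-u)\min\{g''(\theta_i+u),L\}\,du,\qquad \mathcal D_N(\vD)=\frac1N\sum_{i\le N}D_i(\vx_i\T\vD).
\]
If $g''\le L$, then $\mathcal D_N(\vD)=\bar\cL_N(\vb_0+\vD)-\bar\cL_N(\vb_0)-\vD\T\nabla\bar\cL_N(\vb_0)$ exactly.

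\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass:model} holds and $\lambda_N\ge\sqrt{\omega_N/N}$. Fix $\kappa,L>0$ and put $r_N=100\sqrt s\,\lambda_N/\kappa$. There is a universal constant $C_0$ such that the following holds with probability at least $1-\delta$. At every $N$ at which
\begin{align}
&\|\nabla\bar\cL_N(\vb_0)\|_\infty\le\lambda_N/4,\label{eq:score}\\
&\mathcal D_N(\vD)\ge\kappa r_N^2\quad\text{whenever }\|\vD\|_2=r_N\text{ and }\|\vD\|_1\le4\sqrt s\,r_N,\label{eq:rsc}\\
&m_N\ge\max\Big\{400\sum_{i\le N}d_i^2,\ C_0Ls\,\omega_N^3/\kappa\Big\},\label{eq:budget}
\end{align}
the program \eqref{eq:est} has a solution, and every solution satisfies
\[
\|\tilde\vb_N-\vb_0\|_2\le100\sqrt s\,\lambda_N/\kappa,\qquad \|\tilde\vb_N-\vb_0\|_1\le400\,s\lambda_N/\kappa .
\]
\end{thm}

\begin{rmk}
Up to numerical constants, \eqref{eq:score} and \eqref{eq:rsc} are the score and restricted strong convexity conditions of the offline theory \citep{nrwy}, and the conclusion is the offline bound. They concern only the pooled data at time $N$ and may fail at all earlier times. Condition \eqref{eq:budget} is a requirement on storage. The proof uses no induction over earlier estimates, so their errors cannot propagate.
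\end{rmk}

\begin{rmk}
Summaries from different sites can be merged by adding the vectors $\vv$ and joining the lists. Each site may use its own forecaster, since only the total of the $d_i^2$ enters \eqref{eq:budget}. Theorem~\ref{thm:main} therefore also applies to sites with unrelated covariate distributions.
\end{rmk}

\section{Online forecasts and explicit storage bounds}\label{sec:forecast}

It remains to make $\sum_id_i^2$ small without any eigenvalue condition. The forecaster uses the following bounds on magnitudes.

\begin{assumption}\label{ass:env}
We know a number $R\ge\max\{1,\|\vb_0\|_1\}$ and nondecreasing sequences $\Theta_n,X_n\ge1$ such that the event
\[
\mathcal A=\Big\{|\theta_n|\le\Theta_n\ \text{ and }\ \sum_{i\le n}\|\vx_i\|_\infty^2\le nX_n^2\ \text{ for all }n\Big\}
\]
has probability at least $1-\delta$.
\end{assumption}

Put $G_n=1\vee\max_{|\theta|\le\Theta_n+1}g''(\theta)$. The forecaster restarts on each epoch $\{i:n/2<i\le n\}$, $n=1,2,4,\ldots$. Within an epoch, write $\Theta,X,G,\omega$ for the values at $n$, and let $E=3(G\Theta+\omega)$. We use
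\[
\hat y_i=g'\big([\vx_i\T\va_i]_\Theta\big),\qquad \vh_i=(\hat y_i-y_i)\vx_i,
\]
where $\va_i$ is given by one of two standard online algorithms.

\emph{If $R\sqrt n\le p$}, we use exponentiated gradient \citep{kw}. The vector $\va_i$ is the average of the $2p$ points $\vu=\pm R\ve_j$ with weights proportional to $\exp(-\eta\,\vu\T\sum_{n/2<l<i}\vh_l)$, where $\eta=\sqrt\omega/(REX\sqrt n)$.

\emph{If $R\sqrt n>p$}, we use the online Newton step \citep{hak} with the projection of \citet{lacl}. Start from $\vw=\mathbf0$ and $\vV=\mathbf I/R^2$, let $\eta=1/(9\Theta E)$, and at each $i$ compute in turn
\[
\va_i=\argmin_{\va:\,|\vx_i\T\va|\le\Theta}\|\va-\vw\|_{\vV},\qquad \vV\leftarrow\vV+\eta^2\vh_i\vh_i\T,\qquad \vw\leftarrow\va_i-\eta\vV^{-1}\vh_i .
\]
The two rules take $O(p)$ and $O(p^2)$ storage and time per step, respectively. Using such updates to forecast GLM means follows \citet{kkks} and \citet{fr}. We show in Lemma~\ref{lem:forecast} that $\sum_{i\le N}d_i^2\le C\Gamma_N$, where
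\[
\Gamma_N=G_{2N}^2\,\Theta_{2N}^2\,X_{2N}\log(eR)\,\omega_N^3\,\min\{p,R\sqrt N\}.
\]

Fix positive constants $a,q,\sigma,\phi,\Theta_0$. We consider two sets of conditions on the pooled data at time $N$.
\begin{itemize}
\item[(a)] The function $g''$ is bounded, $N\ge C_1s\,\omega_N$, $s\le R\sqrt N$, $\max_j\sum_{i\le N}x_{ij}^2\le N\sigma^2$, and
\[
\frac1N\sum_{i\le N}\PP\big(|\vx_i\T\vu|\ge a,\ |\theta_i|\le\Theta_0\mid\cF_{i-1}\big)\ge q\quad\text{for all unit vectors }\vu .
\]
\item[(b)] The function $g$ is arbitrary, $N\ge C_1s^2\omega_N$, $\|\vx_i\|_\infty\le1$ and $|\theta_i|\le\Theta_0$ for $i\le N$, and
\begin{equation}\label{eq:re}
\frac1N\sum_{i\le N}(\vx_i\T\vu)^2\ge\phi\quad\text{whenever }\|\vu\|_2=1\text{ and }\|\vu\|_1\le4\sqrt s .
\end{equation}
\end{itemize}
Case (a) is a small-ball condition averaged over time. It requires neither stationarity nor mixing nor sub-Gaussian tails, and each batch may be confined to its own subspace. Case (b) is the restricted eigenvalue condition for bounded fixed or adaptive designs.

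\begin{thm}\label{thm:explicit}
Suppose Assumptions~\ref{ass:model} and \ref{ass:env} hold. Use the forecasts above, $\lambda_N=A\sqrt{\omega_N/N}$ and $m_N\ge C_2\Gamma_N$. Take $A$, and then $C_1$ and $C_2$, sufficiently large in terms of $(g,a,q,\sigma,\phi,\Theta_0)$. With probability at least $1-2\delta$, the following hold for all $N$.
\begin{itemize}
\item[(i)] The algorithm stores $O(p\,m_NX_N^2)$ numbers, and $\sum_{i\le N}d_i^2\le m_N/400$.
\item[(ii)] If (a) or (b) holds at time $N$, then
\[
\|\tilde\vb_N-\vb_0\|_2\le C\sqrt s\,\lambda_N,\qquad\|\tilde\vb_N-\vb_0\|_1\le Cs\lambda_N,
\]
where $C$ depends only on $(g,a,q,\phi,\Theta_0)$.
\end{itemize}
\end{thm}

\begin{rmk}
The bounds in Assumption~\ref{ass:env} affect the storage but not the constants in (ii), and the algorithm does not use $s$. If $\Theta_n,X_n,G_n$ are at most powers of $\omega_n$, we may take
\[
m_N=C(\omega_N+2k)^k\log(eR)\min\{p,R\sqrt N\}
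\]
for a suitable constant $k$. Then $N/m_N$ is nondecreasing, and the storage is $p\min\{p,R\sqrt N\}$ up to logarithmic factors. It exceeds that of a Hessian by at most such factors, and it is much smaller when $R\sqrt N\ll p$.
\end{rmk}

\begin{rmk}
Consider the setting of \citet[Theorem~1]{gao} with $\|\vb_0\|_2$ bounded; their constants depend on this norm through their Lemma~2. Sub-Gaussian tails give Assumption~\ref{ass:env} with $\Theta_n=X_n=C\sqrt{\omega_n}$. Bernstein's inequality gives the column bound in (a) for all $N\ge\omega_N$, outside an event of probability $\delta$. The Paley--Zygmund and Chebyshev inequalities give the small-ball condition. The requirement $s\le R\sqrt N$ holds once $R\ge\sqrt s$, and $R=C\sqrt p$ is always admissible. For $\delta=(p\vee N^{(1)})^{-c}$, the quantity $\omega_{N^{(b)}}$ has order $\log(p\vee N^{(b)})$. Hence $\tilde\vb_{N^{(b)}}$ obeys their two error bounds whenever $N^{(b)}\ge Cs\log(p\vee N^{(b)})$. Their batch-size and scaling conditions are not needed, and the failure probability does not grow with the number of batches.
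\end{rmk}

\section{Lower bounds}\label{sec:lower}

Let $\cL^{(j)}$ be the unnormalized loss of batch $j$. The gradient-enhanced estimator $\breve\vb^{(b)}$ of \citet{gao} minimizes
\[
\frac1{N^{(b)}}\Big\{\cL^{(b)}(\vb)+\sum_{j<b}Q^{(j)}(\vb)\Big\}+\lambda^{(b)}\|\vb\|_1,\qquad\lambda^{(b)}=A\sqrt{\frac{\log(p\vee N^{(b)})}{N^{(b)}}},
\]
where $Q^{(j)}$ is the second-order Taylor polynomial of $\cL^{(j)}$ at $\breve\vb^{(j)}$. This estimator does not satisfy Theorem~\ref{thm:explicit}(ii).

\begin{prop}\label{prop:fail}
Consider logistic regression and fix $A\ge1$. For every sufficiently large power of two $n$, there are $p\le n$, a vector $\vb_0$ with one nonzero entry, and two batches of $n$ deterministic covariates with the following properties. Condition (b) holds at $N=2n$ with $s=1$, $\phi=1/2$ and $\Theta_0=27$. With probability at least $1-1/n$,
\[
\|\breve\vb^{(2)}-\vb_0\|_2\ge\sqrt{\lambda^{(2)}/2}.
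\]
\end{prop}

This error has order at least $(\log N/N)^{1/4}$. On the same data, Theorem~\ref{thm:explicit} with $\delta=1/N$ gives order $(\log N/N)^{1/2}$.

We next bound the storage of any procedure. A procedure \emph{uses $M$ bits} if all it retains about past data between batches is a string in $\{0,1\}^M$. It may use unlimited computation and a random seed independent of the data.

\begin{thm}\label{thm:lower}
Fix any $g$. Let $2\le s\le p/2$ and $N\ge Cs^2\log p$ for a large universal constant $C$. Consider all deterministic designs of $N$ rows, split into two batches, that satisfy $\|\vx_i\|_\infty\le1$ and \eqref{eq:re} with $\phi=1/16$. Suppose a procedure using $M$ bits has $\ell_2$ error at most $1/(64\sqrt s)$ with probability at least $2/3$, for every such design and every $\vb_0$ with $\|\vb_0\|_0\le s$ and $\|\vb_0\|_1\le2$. Then $M\ge sp/100$.
\end{thm}

\begin{rmk}
On this class, Theorem~\ref{thm:explicit} applies with $R=\Theta_n=\Theta_0=2$, $X_n=1$ and $\delta=1/6$. It gives error $C\sqrt{s\omega_N/N}$ for every $s$ with $N\ge C_1s^2\omega_N$, while storing
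\[
O\big(p\,\omega_N^3\min\{p,\sqrt N\}\big)\ \text{numbers}.
\]
Conversely, take $s=\lfloor c\min\{p,\sqrt{N/\omega_N}\}\rfloor$ with $c$ small, and suppose $s\ge2$. Then $C\sqrt{s\omega_N/N}\le1/(64\sqrt s)$, so every procedure with that guarantee needs
\[
\Omega\big(p\min\{p,\sqrt{N/\omega_N}\}\big)\ \text{bits}.
\]
In particular, the linear storage available for i.i.d.\ data \citep{anw} is impossible for general covariate streams, even in linear regression.
\end{rmk}

\section{Conclusion and discussions}\label{sec:end}

A renewable lasso can attain the offline rate under the offline conditions, whatever the order of the covariates and the dependence among them. For bounded designs and bounded $\ell_1$ norm, the storage needed to do so at all sparsity levels is $p\min\{p,\sqrt N\}$, up to logarithmic factors and word length.

The results have limits. The method retains some covariate rows, so it does not suit applications in which every record must be deleted. The forecaster needs the bounds of Assumption~\ref{ass:env}, and heavy tails increase the storage through them. The coefficient vector must be common to all observations. The upper bounds count real numbers, their constants are not optimized, and we report no numerical experiments. Finally, when $s$ is known and much smaller than $\min\{p,\sqrt N\}$, a gap remains between the lower bound $sp$ and our upper bound.

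\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Supplementary Material}
\section{Technical proofs}

Call a family of events \emph{negligible} if, for each $N$, it contains at most $4pN$ events, each of probability at most $e^{-3\omega_N}$. Its union has probability at most $\sum_N\delta/(16N^2)\le\delta/9$. The proof of Theorem~\ref{thm:main} discards two such families. The proof of Theorem~\ref{thm:explicit} discards six more, together with $\mathcal A^c$.

When $N$ is fixed we omit it from $\omega,m,\lambda,r,\pi_i,c_i,f_i$. We write $I_i=\ind\{U_i\le\pi_i\}$, so that $\E(I_i\mid\cG_i)=\pi_i$.

\subsection{Some useful lemmas}

\begin{lem}[Exponential inequalities]\label{lem:exp}
If $\xi_i$ is $\cF_i$-measurable and $\E(e^{\xi_i}\mid\cF_{i-1})\le1$, then $\PP(\sum_{i\le N}\xi_i>t)\le e^{-t}$. If $B_i$ is an $\cF_i$-measurable indicator and $b_i$ is its conditional mean given $\cF_{i-1}$, or given $\cG_i$, then each of
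\[
\sum_{i\le N}B_i\ge\frac12\sum_{i\le N}b_i-t,\qquad\sum_{i\le N}B_i\le2\sum_{i\le N}b_i+t
\]
holds with probability at least $1-e^{-t}$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:exp}.}
Iterated conditioning gives $\E\exp(\sum_i\xi_i)\le1$, and Markov's inequality proves the first claim. For the others take $\xi_i=b_i/2-B_i$ and $\xi_i=B_i-2b_i$, and use $1-e^{-1}\ge1/2$ and $e-1\le2$. \hfill$\Box$

\begin{lem}[Maurey's approximation]\label{lem:maurey}
Let $\mathcal M_k(\rho)$ be the set of averages of $k$ points from $\{\mathbf0,\pm\rho\ve_1,\ldots,\pm\rho\ve_p\}$, so that $|\mathcal M_k(\rho)|\le(2p+1)^k\le e^{k\omega}$. If $\|\vD\|_1\le\rho$, there is a random $\vD'\in\mathcal M_k(\rho)$ such that, for every fixed $\vx$ and $t>0$,
\[
\PP\{|\vx\T(\vD'-\vD)|>t\rho\|\vx\|_\infty\}\le2e^{-kt^2/2},\qquad
\E\{\vx\T(\vD'-\vD)\}^2\le\frac\rho k\sum_j|\Delta_j|x_j^2 .
\]
\end{lem}

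\noindent\textbf{Proof of Lemma \ref{lem:maurey}.}
Average $k$ independent copies of the vector that equals $\rho\,{\rm sgn}(\Delta_j)\ve_j$ with probability $|\Delta_j|/\rho$, and $\mathbf0$ with the remaining probability. Its mean is $\vD$. The first bound is Hoeffding's inequality, and the second bounds a variance by a second moment. \hfill$\Box$

\medskip
The next lemma applies the margin argument of \citet{sfbl} at all scales, with martingales in place of independence. Its conclusion has the form of the bounds of \citet{sst}.

\begin{lem}[Sampling preserves sums of squares]\label{lem:squares}
Fix $N$ and $\rho>0$. For $i\le N$, let $A_i$ be a $\cG_i$-measurable function from $\{\|\vD\|_1\le\rho\}$ to $[0,1]$. Suppose that either $A_i\equiv0$, or $z_i>0$ and $|A_i(\vD)-A_i(\vD')|\le|\vx_i\T(\vD-\vD')|/(\rho z_i)$. Outside at most $4pN$ events of probability at most $e^{-3\omega}$ each,
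\[
\sum_{i\le N}I_iA_i(\vD)^2\ge\frac1{43}\sum_{i\le N}\pi_iA_i(\vD)^2-C\omega^3\quad\text{for all }\|\vD\|_1\le\rho,
\]
where $C$ is universal.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:squares}.}
Let $\tau$ range over $2^{-j}$, $0\le j\le\lceil\log_4N\rceil$, and put $k=\lceil32\tau^{-2}\log(2N)\rceil$. For $\vD'\in\mathcal M_k(\rho)$, the indicator $J_i(\vD')=\ind\{A_i(\vD')\ge3\tau/4\}$ is $\cG_i$-measurable. By Lemma~\ref{lem:exp} and a union bound, with probability at least $1-e^{-3\omega}$ for each $\tau$,
\begin{equation}\label{eq:net}
\sum_iI_iJ_i(\vD')\ge\frac12\sum_i\pi_iJ_i(\vD')-(k+3)\omega\quad\text{for all }\vD'\in\mathcal M_k(\rho).
\end{equation}
Fix a realization on which \eqref{eq:net} holds for all $\tau$, and fix $\vD$. Draw $\vD'$ as in Lemma~\ref{lem:maurey}. For each $i$, the probability that $|A_i(\vD')-A_i(\vD)|>\tau/4$ is at most $1/N$. Hence the mean of $J_i(\vD')$ over this draw lies between $\ind\{A_i(\vD)\ge\tau\}-1/N$ and $\ind\{A_i(\vD)\ge\tau/2\}+1/N$. Averaging \eqref{eq:net} gives
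\[
\sum_iI_i\ind\{A_i(\vD)\ge\tau/2\}\ge\frac12\sum_i\pi_i\ind\{A_i(\vD)\ge\tau\}-C\omega^2/\tau^2 .
\]
Multiply by $\tau^2$ and sum over the at most $C\omega$ values of $\tau$. For $x\in[0,1]$,
\[
\sum_\tau\tau^2\ind\{x\ge\tau/2\}\le\frac{16}3x^2,\qquad\sum_\tau\tau^2\ind\{x\ge\tau\}\ge\frac{x^2}4-\frac1N .
\]
The claim follows because $3/128\ge1/43$. \hfill$\Box$

\begin{lem}[Total forecast error]\label{lem:forecast}
On $\mathcal A$ and outside three negligible families, the forecasts of Section~\ref{sec:forecast} satisfy $\sum_{i\le N}d_i^2\le C\Gamma_N$ for all $N$, where $C$ is universal.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:forecast}.}
The exponential family form gives
\begin{equation}\label{eq:mgf}
\log\E(e^{u\varepsilon_i}\mid\cG_i)=g(\theta_i+u)-g(\theta_i)-ug'(\theta_i).
\end{equation}
Take $u=\pm1$. Outside a negligible family, $|\theta_i|\le\Theta_i$ implies $|\varepsilon_i|\le G_i/2+3\omega_i$. Fix the epoch ending at $n$; sums below run over this epoch. On $\mathcal A$ we have $|d_i|\le2G\Theta$, and hence $|\hat y_i-y_i|\le E$. Put
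\[
t_i=\vx_i\T(\va_i-\vb_0),\qquad Y_i=\vh_i\T(\va_i-\vb_0)=(d_i-\varepsilon_i)t_i .
\]

\emph{(i) Exponentiated gradient.} The losses $\vu\T\vh_i$ of the $2p$ points lie in $[-REz_i,REz_i]$, and $\vb_0$ lies in their convex hull. Hoeffding's lemma, applied to the successive ratios of the total weight, gives the usual regret bound
\[
\sum_iY_i\le\frac{\log(2p)}\eta+\frac\eta2R^2E^2\sum_iz_i^2\le\frac32REX\sqrt{n\omega}.
\]
Let $u=1/(2RX\sqrt n)$. Since $|t_i|\le2Rz_i$, we have $u^2\sum_it_i^2\le1$ on $\mathcal A$. By \eqref{eq:mgf}, Lemma~\ref{lem:exp} applies to
\[
\xi_i=(u\varepsilon_it_i-Gu^2t_i^2/2)\,\ind\{|\theta_i|\le\Theta,\ |ut_i|\le1\}.
\]
All these indicators equal one on $\mathcal A$. Thus, outside a second negligible family, $\sum_i\varepsilon_it_i\le(G/2+3\omega)/u\le2REX\sqrt n$. The map $\theta\mapsto g'([\theta]_\Theta)$ is nondecreasing and $G$-Lipschitz, so $d_i^2\le Gd_it_i$. Therefore
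\begin{equation}\label{eq:eg}
\sum_id_i^2\le4GREX\sqrt{n\omega}.
\end{equation}

\emph{(ii) Online Newton step.} Let $\vw_i,\vV_i$ be the values after step $i$. On $\mathcal A$, $\vb_0$ lies in the set onto which we project. Hence $|t_i|\le2\Theta$ and $\|\va_i-\vb_0\|_{\vV_{i-1}}\le\|\vw_{i-1}-\vb_0\|_{\vV_{i-1}}$. Expanding the update gives
\[
\|\vw_i-\vb_0\|_{\vV_i}^2\le\|\vw_{i-1}-\vb_0\|_{\vV_{i-1}}^2+\eta^2Y_i^2-2\eta Y_i+\eta^2\vh_i\T\vV_i^{-1}\vh_i .
\]
The last term is at most $\log(\det\vV_i/\det\vV_{i-1})$. Sum over the epoch, and bound the final determinant through the trace. Since $\|\vb_0\|_2\le R$ and $\eta E\le1$,
\begin{equation}\label{eq:ons}
\sum_i(2Y_i-\eta Y_i^2)\le\eta^{-1}\{1+p\log(1+R^2X^2n)\}.
\end{equation}
To bound the left side from below, write $Y_i=Q_i-W_i$, where
\[
Q_i=\int_0^{t_i}\{g'(\theta_i+t_i)-g'(\theta_i+u)\}\,du,\qquad W_i=y_it_i-g(\theta_i+t_i)+g(\theta_i).
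\]
Put $\bar W=3\Theta E$, so that $\eta=1/(3\bar W)$. Since $0<g''\le G$ on the interval of integration, $d_i^2/(2G)\le Q_i\le2G\Theta^2\le\Theta E$. As $|Y_i|\le2\Theta E$, it follows that $|W_i|\le\bar W$.

The variable $e^{W_i}$ is a likelihood ratio. Hence $(1+e^{W_i})/2=e^{W_i/2}\cosh(W_i/2)$ has conditional mean one. By Lemma~\ref{lem:exp}, outside a third negligible family,
\[
\sum_i\{W_i/2+\log\cosh(W_i/2)\}\le3\omega .
\]
The function $x^{-2}\log\cosh x$ decreases on $(0,\infty)$, and $\log\cosh x\ge0.4x$ for $x\ge1$. As $\bar W\ge2$, we get $\log\cosh(W_i/2)\ge W_i^2/(5\bar W)$. Consequently
\[
\sum_iY_i\ge\sum_iQ_i+\frac2{5\bar W}\sum_iW_i^2-6\omega .
\]
Together with $Y_i^2\le2\bar WQ_i+2W_i^2$, this gives $\sum_i(2Y_i-\eta Y_i^2)\ge\sum_iQ_i-12\omega$. By \eqref{eq:ons},
\begin{equation}\label{eq:ons2}
\sum_id_i^2\le2G\big[12\omega+9\Theta E\{1+p\log(1+R^2X^2n)\}\big].
\end{equation}

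Finally, $E\le6G\Theta\omega$ and $\log(1+R^2X^2n)\le CX\omega\log(eR)$. Whichever of \eqref{eq:eg} and \eqref{eq:ons2} applies is thus at most $CG^2\Theta^2X\log(eR)\,\omega^2\min\{p,R\sqrt n\}$. At most $C\omega_N$ epochs meet $\{1,\ldots,N\}$, and each has $n\le2N$. Summing over them proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

Fix $N$. The exceptional events below are defined whether or not \eqref{eq:score}--\eqref{eq:budget} hold, and we use those conditions only in deterministic steps. Rows with $z_i=0$ contribute nothing and are omitted.

\medskip\noindent\textbf{Step 1 (score bound).}
Rows with $\pi_i=1$ are represented exactly, so
\[
N\{\nabla\tilde\cL_N(\vb_0)-\nabla\bar\cL_N(\vb_0)\}=\sum_{i:\,\pi_i<1}\Big(d_i-\frac{I_i[d_i]_{c_i}}{\pi_i}\Big)\vx_i .
\]
Put $K=N\lambda/(24\omega)$. For the rows in this sum, $\pi_i=mz_i^2/N$ and $c_i=Kmz_i/N$. Fix a coordinate $j$ and let $T_i=I_i[d_i]_{c_i}x_{ij}/\pi_i$. Then
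\[
|T_i|\le K,\qquad\E(T_i^2\mid\cG_i)\le\frac{Nd_i^2}m,\qquad|\E(T_i\mid\cG_i)-d_ix_{ij}|\le\frac{z_id_i^2}{c_i}=\frac{Nd_i^2}{mK}.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma~\ref{lem:exp} applies to
\[
\xi_i=\Big\{\pm\frac{T_i-d_ix_{ij}}K-\frac{2Nd_i^2}{mK^2}\Big\}\ind\{\pi_i<1\}.
\]
Taking both signs and all $j$, we obtain, outside a negligible family,
\[
\|\nabla\tilde\cL_N(\vb_0)-\nabla\bar\cL_N(\vb_0)\|_\infty\le\frac{3\omega K}N+\frac{2\sum_id_i^2}{mK}=\frac\lambda8+\frac{48\omega}{N\lambda}\cdot\frac{\sum_id_i^2}m .
\]
By $\lambda^2\ge\omega/N$ and \eqref{eq:budget}, the right side is at most $\lambda/4$. With \eqref{eq:score}, this yields
\begin{equation}\label{eq:sscore}
\|\nabla\tilde\cL_N(\vb_0)\|_\infty\le\lambda/2 .
\end{equation}

\noindent\textbf{Step 2 (effect of truncation on curvature).}
Let $\rho=4\sqrt s\,r=400s\lambda/\kappa$ and $\|\vD\|_1\le\rho$. Define $\tilde D_i(t)=f_i(\theta_i+t)-f_i(\theta_i)-tf_i'(\theta_i)\ge0$. The Bregman divergence of the surrogate is
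\[
\tilde{\mathcal D}(\vD)=\tilde\cL_N(\vb_0+\vD)-\tilde\cL_N(\vb_0)-\vD\T\nabla\tilde\cL_N(\vb_0)=\frac1N\sum_i\frac{I_i}{\pi_i}\tilde D_i(\vx_i\T\vD).
\]
Divide the rows into three sets:
\[
\mathcal I_1=\{\pi_i=1\},\quad\mathcal I_2=\{\pi_i<1,\ |d_i|\le c_i/2\},\quad\mathcal I_3=\{\pi_i<1,\ |d_i|>c_i/2\}.
\]
Membership of row $i$ is $\cG_i$-measurable. On $\mathcal I_1$ there is no truncation, so $I_i=1$ and $\tilde D_i\ge D_i$.

Let $i\in\mathcal I_2$. For large $C_0$, \eqref{eq:budget} gives $L\rho\le m\lambda/(48\omega)$, that is, $L\rho z_i\le c_i/2$. For $|u|\le\rho z_i$ we therefore have
\[
|f_i'(\theta_i+u)-f_i'(\theta_i)|\ge\min\{|g'(\theta_i+u)-g'(\theta_i)|,\ c_i/2\}\ge|D_i'(u)| .
\]
Here we used that $|D_i'(u)|$ is at most both $|g'(\theta_i+u)-g'(\theta_i)|$ and $L|u|$. Integration gives $\tilde D_i(\vx_i\T\vD)\ge D_i(\vx_i\T\vD)$.

For $i\in\mathcal I_3$ we have $z_i<48\omega|d_i|/(m\lambda)$. By \eqref{eq:budget} and $\lambda^2\ge\omega/N$, it follows that $\sum_{\mathcal I_3}z_i^2\le6\omega N/m$. Since $D_i(t)\le Lt^2/2$,
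\begin{equation}\label{eq:bad}
\frac1N\sum_{i\in\mathcal I_3}D_i(\vx_i\T\vD)\le\frac{3L\rho^2\omega}m .
\end{equation}

\noindent\textbf{Step 3 (restricted strong convexity of the surrogate).}
The function $D_i$ is nonnegative and $0\le D_i''\le L$. Evaluating it at $t-D_i'(t)/L$ shows that $D_i'(t)^2\le2LD_i(t)$. Hence $\sqrt{2D_i/L}$ is $1$-Lipschitz, and it vanishes at zero. Lemma~\ref{lem:squares} thus applies to
\[
A_i(\vD)=\frac{\sqrt{2D_i(\vx_i\T\vD)/L}}{\rho z_i}\,\ind\{i\in\mathcal I_2\}.
\]
For $i\in\mathcal I_2$ we have $D_i(\vx_i\T\vD)=\{L\rho^2N/(2m)\}\,\pi_iA_i(\vD)^2$. Outside a second negligible family, it follows that
\[
\frac1N\sum_{i\in\mathcal I_2}\frac{I_i}{\pi_i}D_i(\vx_i\T\vD)\ge\frac1{43N}\sum_{i\in\mathcal I_2}D_i(\vx_i\T\vD)-\frac{CL\rho^2\omega^3}m .
\]
Combining this with Step 2 and \eqref{eq:bad} gives
\[
\tilde{\mathcal D}(\vD)\ge\frac{\mathcal D_N(\vD)}{43}-\frac{CL\rho^2\omega^3}m\quad\text{for all }\|\vD\|_1\le\rho .
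\]
Now $\rho^2=16sr^2$. For large $C_0$, \eqref{eq:rsc} and \eqref{eq:budget} therefore imply
\begin{equation}\label{eq:srsc}
\tilde{\mathcal D}(\vD)\ge\kappa r^2/50\quad\text{whenever }\|\vD\|_2=r\text{ and }\|\vD\|_1\le4\sqrt s\,r .
\end{equation}

\noindent\textbf{Step 4 (cone condition and conclusion).}
Let $\mathcal S$ be the support of $\vb_0$. Let $\Phi(\vD)$ be the objective in \eqref{eq:est} at $\vb_0+\vD$ minus its value at $\vb_0$. By \eqref{eq:sscore},
\[
\Phi(\vD)\ge\tilde{\mathcal D}(\vD)+\frac\lambda2\|\vD_{\mathcal S^c}\|_1-\frac{3\lambda}2\|\vD_{\mathcal S}\|_1 .
\]
Thus $\Phi(\vD)\le0$ implies $\|\vD\|_1\le4\|\vD_{\mathcal S}\|_1\le4\sqrt s\|\vD\|_2$. If also $\|\vD\|_2=r$, then \eqref{eq:srsc} gives
\[
\Phi(\vD)\ge\kappa r^2/50-\tfrac32\lambda\sqrt s\,r=\tfrac12\lambda\sqrt s\,r>0,
\]
a contradiction. The closed convex set $\{\Phi\le0\}$ therefore contains $\mathbf0$ and misses the sphere of radius $r$. It is compact, so a minimizer exists. Every minimizer has $\|\vD\|_2\le r$ and $\|\vD\|_1\le4\sqrt s\,r$. \hfill$\Box$

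\subsection{Proof of Theorem \ref{thm:explicit}}

We work on $\mathcal A$. Let $g_0$ and $L$ be the minimum and maximum of $g''$ on $[-\Theta_0-1,\Theta_0+1]$. We apply Theorem~\ref{thm:main} with this $L$ and with $\kappa=g_0\min\{qa^2/256,\phi/2\}$.

\medskip\noindent\textbf{Step 1 (storage and condition \eqref{eq:budget}).}
By Lemma~\ref{lem:exp}, outside a negligible family, $|\cR_N|\le2\sum_i\pi_i+3\omega\le2mX_N^2+3\omega$. Each retained row takes $p+2$ numbers. The forecaster holds a $p\times p$ matrix only when $p<R\sqrt{2N}$, and then $p\le Cm$. With Lemma~\ref{lem:forecast}, this proves (i) for large $C_2$. In both (a) and (b) we have $s\le\min\{p,R\sqrt N\}$. Hence $m\ge C_2s\omega^3$, and \eqref{eq:budget} holds.

\medskip\noindent\textbf{Step 2 (offline score).}
Let $u=\sqrt{\omega/N}$; we need only consider $N$ with $u\le1$. In case (a), put $\bar L=\sup g''$. By \eqref{eq:mgf}, Lemma~\ref{lem:exp} applies to $\xi_i=\pm u\varepsilon_ix_{ij}-\bar Lu^2x_{ij}^2/2$. In case (b), put $\bar L=L$ and multiply these $\xi_i$ by $\ind\{z_i\le1,|\theta_i|\le\Theta_0\}$. Outside a negligible family, either case gives
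\[
\|\nabla\bar\cL_N(\vb_0)\|_\infty\le\{3+\bar L(\sigma^2\vee1)/2\}\sqrt{\omega/N}.
\]
This is \eqref{eq:score} for large $A$.

\medskip\noindent\textbf{Step 3 (offline curvature).}
If $|\theta_i|\le\Theta_0$, then $D_i(t)\ge g_0\min\{t^2,1\}/2$. In case (b), a large $C_1$ makes $4\sqrt s\,r\le1$. Then $|\vx_i\T\vD|\le1$ for the vectors in \eqref{eq:rsc}, and \eqref{eq:re} gives $\mathcal D_N(\vD)\ge g_0\phi r^2/2$.

For case (a) we use a martingale form of the small-ball argument \citep{lm}. Choose an integer $k\le Cs$ with
\[
32s/k\le\min\{1/4,\ qa^2/(128\sigma^2)\}.
\]
For each nonzero $\vu'\in\mathcal M_k(4\sqrt s)$, apply Lemma~\ref{lem:exp} to the indicators of the events $\{|\vx_i\T\vu'|\ge a\|\vu'\|_2,\ |\theta_i|\le\Theta_0\}$. Outside a negligible family, (a) implies that each such $\vu'$ has at least $qN/2-(k+3)\omega\ge qN/4$ of these events, provided $C_1$ is large.

Let $\|\vu\|_2=1$ and $\|\vu\|_1\le4\sqrt s$. The second bound of Lemma~\ref{lem:maurey} and the column bound in (a) show that some $\vu'\in\mathcal M_k(4\sqrt s)$ satisfies
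\[
\|\vu'-\vu\|_2^2+\frac1{N\sigma^2}\sum_{i\le N}\{\vx_i\T(\vu'-\vu)\}^2\le\frac{32s}k .
\]
Then $\|\vu'\|_2\ge1/2$, and at most $qN/8$ indices have $|\vx_i\T(\vu'-\vu)|>a/4$. So at least $qN/8$ indices have $|\vx_i\T\vu|\ge a/4$ and $|\theta_i|\le\Theta_0$. A large $C_1$ also makes $ra/4\le1$, and therefore $\mathcal D_N(r\vu)\ge g_0qa^2r^2/256$.

Thus \eqref{eq:rsc} holds in both cases, and Theorem~\ref{thm:main} gives (ii). \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:fail}}

Write $\lambda^{(b)}=A\sqrt{\log(bn)/(bn)}$ and $\lambda=\lambda^{(2)}$. Let $p$ be the power of two in $[1/\lambda,2/\lambda)$, and let $k=\lfloor n\lambda^{(1)}\rfloor$. For large $n$, $p$ divides $n$ and $n\lambda\le k\le n$. Take $\vb_0=27\ve_1$. The first batch has $k$ rows equal to the all-ones vector $\mathbf1$, and its other rows are zero. The second batch consists of $n/p$ copies of a $p\times p$ Hadamard matrix. Its Gram matrix is $n\mathbf I$, so (b) holds as stated.

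Since $\|\nabla\cL^{(1)}(\mathbf0)\|_\infty/n\le k/(2n)<\lambda^{(1)}$, we have $\breve\vb^{(1)}=\mathbf0$. Let $\bar y\in[0,1]$ be the mean response of the $k$ nonzero rows. The optimality condition for $\breve\vb=\breve\vb^{(2)}$ implies
\[
\Big\|\frac1{2n}\nabla\cL^{(2)}(\breve\vb)+\frac k{2n}\Big(\frac12-\bar y+\frac{\mathbf1\T\breve\vb}4\Big)\mathbf1\Big\|_\infty\le\lambda .
\]
By Hoeffding's inequality, $\|\nabla\cL^{(2)}(\vb_0)\|_\infty\le2n\lambda$ with probability at least $1-2pe^{-8n\lambda^2}\ge1-1/n$.

On this event, suppose that $\|\breve\vb-\vb_0\|_2\le p^{-1/2}$. Then $\mathbf1\T\breve\vb\ge26$, so each entry of the second term above is at least $3\lambda$. Each entry of $\{\nabla\cL^{(2)}(\breve\vb)-\nabla\cL^{(2)}(\vb_0)\}/(2n)$ is thus at least $\lambda$ in absolute value. Because $g''\le1/4$, this vector has Euclidean norm at most $\|\breve\vb-\vb_0\|_2/8$. Hence $\|\breve\vb-\vb_0\|_2\ge8\sqrt p\,\lambda\ge8p^{-1/2}$, a contradiction. We conclude that $\|\breve\vb-\vb_0\|_2>p^{-1/2}>\sqrt{\lambda/2}$. \hfill$\Box$

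\subsection{Proof of Theorem \ref{thm:lower}}

The proof is an indexing reduction, a standard tool for streaming lower bounds \citep{cw}. The first batch contains a random sign matrix. The second batch reveals which column of that matrix is needed.

\medskip\noindent\textbf{Step 1 (the designs).}
Let $k$ be a power of two with $s/2\le k\le s-1$. Put $p'=p-k\ge p/2$ and $\alpha=1/(16\sqrt s)$. Let $\vH$ be a $k\times k$ Hadamard matrix and $\vS\in\{\pm1\}^{k\times p'}$. The first batch consists of $\lfloor N/(2k)\rfloor$ copies of the matrix $(\vH,\alpha\vS)$, so its size lies in $[N/4,N/2]$.

The remaining rows form the second batch. They are $(\mathbf0,\vw_i)$, where the $\vw_i\in\{\pm1\}^{p'}$ are fixed and do not depend on $\vS$. We choose them so that the average of $\vw_i\vw_i\T$ has off-diagonal entries at most $1/(64s)$ in absolute value. Random signs achieve this with positive probability when $N\ge Cs^2\log p$, by Hoeffding's inequality.

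Let $\vu=(\vu_1,\vu_2)$ be a unit vector with $\|\vu\|_1\le4\sqrt s$. Over the first batch, the average of $(\vx_i\T\vu)^2$ is
\[
\frac1k\|\vH\vu_1+\alpha\vS\vu_2\|_2^2\ge(\|\vu_1\|_2-\alpha\|\vu_2\|_1)_+^2\ge\|\vu_1\|_2^2-\frac12 .
\]
Over the second batch it is at least $\|\vu_2\|_2^2-1/4$. The two averages are nonnegative and sum to at least $1/4$, and each batch has at least $N/4$ rows. So \eqref{eq:re} holds with $\phi=1/16$ for every $\vS$.

\medskip\noindent\textbf{Step 2 (the coefficients).}
For $j\le p'$, let $\vS_j$ be the $j$-th column of $\vS$ and take
\[
\vb_0=(-\alpha\vH^{-1}\vS_j,\ \ve_j).
\]
Then $\|\vb_0\|_0\le s$ and $\|\vb_0\|_1\le\alpha\sqrt k+1\le2$. In the first batch $\vx_i\T\vb_0=0$, so the law of that batch does not depend on $j$. In the second batch $\vx_i\T\vb_0=w_{ij}$, so the law of that batch does not depend on $\vS$.

\medskip\noindent\textbf{Step 3 (information bound).}
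Draw $\vS$ uniformly. Let $\Xi$ be the random seed and $Z$ the string retained after the first batch. The joint law of $(\vS,Z,\Xi)$ is the same for every $j$.

Let $\hat\vb_1$ consist of the first $k$ entries of the output, and estimate $\vS_j$ by the signs of $-\vH\hat\vb_1/\alpha$. If the output has error at most $\alpha/4=1/(64\sqrt s)$, then $\|\vH\hat\vb_1/\alpha+\vS_j\|_2^2\le k/16$, so at most $k/16$ signs are wrong. The expected fraction of wrong signs is therefore at most $\frac23\cdot\frac1{16}+\frac13=\frac38$.

For each $j$, this estimate is a function of $(Z,\Xi)$ and of a second batch that is independent of $(\vS,Z,\Xi)$. Let $\epsilon_{lj}$ be its error probability for the entry $S_{lj}$, and let $h$ be the binary entropy in bits. Independence of the entries, Fano's inequality and concavity of $h$ give
\[
M\ge I(\vS;Z\mid\Xi)\ge\sum_{l,j}I(S_{lj};Z\mid\Xi)\ge\sum_{l,j}\{1-h(\epsilon_{lj})\}\ge kp'\{1-h(3/8)\}.
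\]
Since $kp'\ge sp/4$ and $1-h(3/8)>0.04$, we obtain $M\ge sp/100$. \hfill$\Box$

\end{document}
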